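# The Exact Range of Validity of the Linear Synchronization Condition for Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler, Chertkov and Bullo proposed that sinusoidally coupled oscillators have a synchronized state with edge phase differences at most $\gamma$ whenever $\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma$. They proved this in special cases, found counterexamples, and asked for a description of the exceptions. Call a connected, positively weighted network *valid* if the implication holds for all natural frequencies $\omega$ and all $\gamma\in(0,\pi/2)$. We prove that a network is valid if and only if an explicit quantity $\delta$, computed from its electrical currents, vanishes. Subtracting a term proportional to $\delta$ from $\sin\gamma$ makes the condition sufficient on every network. A graph admits valid weights exactly when it is distance-hereditary, and a positive-measure set of them exactly when its blocks are complete multipartite. If the graph is not distance-hereditary, then for every choice of weights some $\omega$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$ admits no synchronized state at all. Complete graphs are valid whenever their weights differ by at most a factor of two, and no larger factor works for all network sizes.

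---

A network of oscillators synchronizes when its coupling can absorb the differences between the natural frequencies. This is a nonlinear question, but in practice it is often answered by solving one linear system. In this article we determine the networks on which a positive linear answer can always be trusted.

Let $G(\mathcal V,\mathcal E,A)$ be a connected simple graph with $n\ge2$ nodes and weights $a_{ij}=a_{ji}>0$ on its edges, and put $a_{ij}=0$ on non-edges. Given a partition $\mathcal V=\mathcal V_1\cup\mathcal V_2$ and constants $M_i,D_i>0$, the model of [1] is

$$
\begin{aligned}
M_i\ddot\theta_i+D_i\dot\theta_i&=\omega_i-\sum\nolimits_j a_{ij}\sin(\theta_i-\theta_j), && i\in\mathcal V_1,\\
D_i\dot\theta_i&=\omega_i-\sum\nolimits_j a_{ij}\sin(\theta_i-\theta_j), && i\in\mathcal V_2 .
\end{aligned}\tag{1}
$$

We work in the rotating frame in which $\sum_i\omega_i=0$, so that synchronized states are equilibria.

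## Review of Synchronization Conditions

Let $L$ be the weighted Laplacian, $L^\dagger$ its pseudo-inverse, and $\|x\|_{\mathcal E,\infty}=\max_{\{i,j\}\in\mathcal E}|x_i-x_j|$. Dörfler, Chertkov and Bullo [1] proposed

$$\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma \tag{2}$$

as a condition for an equilibrium whose edge phase differences are at most $\gamma<\pi/2$. Their analytical result covers arbitrary frequencies on trees, uniformly weighted complete graphs (building on [2]), cycles of length three or four, and one-connected combinations of these. It also covers certain special frequency vectors on other graphs. They gave counterexamples on longer cycles, posed the problem of characterizing the exceptions, and conjectured that these form a thin set.

Later work has mostly replaced (2) by other tests. Jafarpour and Bullo [3] obtained an explicit threshold for every network in terms of the norm of the cutset projection. It is smaller than one as soon as the graph has a cycle. The certificates in [4, 5, 6] bound the error of an approximate flow for a given $\omega$. For a given $\omega$ one can also decide the existence of a cohesive equilibrium exactly, one winding cell at a time [7, 8]. These results do not identify the networks on which (2) itself is correct, and (2) is still sometimes treated as sufficient on general meshed networks [8].

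## Novel Synchronization Condition

Regard the weights as conductances. For an edge $\{v,w\}$, send a unit current through the network from $v$ to $w$, and let $f_{ij}$ be the current from $i$ to $j$. Define the *excess* of a node $k\ne v,w$ and the *defect* of the network by

$$
\varepsilon_k^{vw}=\frac12\Big(\sum_{j\ne v,w}|f_{kj}|-f_{vk}-f_{kw}\Big),
\qquad
\delta=\max_{\{v,w\}\in\mathcal E}\ \sum_{k\ne v,w}\big(\varepsilon_k^{vw}\big)^+ ,
\tag{3}
$$

where $x^+=\max\{x,0\}$. Both are read off from $L^\dagger$, and neither depends on $\omega$ or $\gamma$.

> **Sync condition.** For every network and every $\gamma\in(0,\pi/2)$, model (1) has a stable equilibrium with edge phase differences at most $\gamma$ if
> $$\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma-\delta\,\big(2\sin(\gamma/2)-\sin\gamma\big).\tag{4}$$
> The uncorrected condition (2) is sufficient for all $\omega$ and all $\gamma\in(0,\pi/2)$ if and only if $\delta=0$.

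**Circuit interpretation.** The defect vanishes when, for each edge $\{v,w\}$, every other node exchanges at least as much current with $v$ and $w$ as with the rest of the network.

**Graph-theoretic interpretation.** Equivalently, the current across each edge decomposes into paths with at most three edges. The graph may contain arbitrarily long cycles.

## Analytical and Statistical Results

A connected graph is *distance-hereditary* if all its induced paths are shortest paths. Its *blocks* are its bridges and its maximal 2-connected subgraphs.

> **Analytical result.** Every connected graph is of exactly one of three types.
>
> (i) All blocks are complete multipartite. Then a nonempty open set of weights is valid.
>
> (ii) The graph is distance-hereditary, but not of type (i). Then valid weights exist, but have measure zero.
>
> (iii) The graph is not distance-hereditary. Then no weights are valid.
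>
> For almost all weights in case (ii), and all weights in case (iii), condition (2) fails for some $\omega$ at each $\gamma\in(0,\pi/2)$, and some $\omega$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$ admits no equilibrium.

We also extend the complete-graph case of [1] from equal weights to all weights with $\max a_{ij}\le2\min a_{ij}$. Two is the largest factor that works for every $n$.

> **Statistical result.** The following hold with probability tending to one as $n\to\infty$. An Erdős–Rényi graph with fixed edge probability in $(0,1)$ is of type (iii). A complete graph with independent weights uniform on $[1,\rho]$ is valid if $1<\rho<7$ and is not valid if $\rho>7$.

Precise statements and proofs are in the Supplementary Information, Theorems 1–4.

## Applications in Power Networks

For a lossless grid with fixed voltage magnitudes, $L^\dagger\omega$ is the DC power flow solution and the $f_{ij}$ are power transfer distribution factors. The defect is computed once per grid, and (4) then costs one DC power flow per operating point.

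A chordless loop of five or more buses puts a grid in type (iii). Whatever its line parameters, such a grid has balanced injections with $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$ for which the nonlinear active power flow equations have no solution. These injections are not required to respect any sign or capacity limits at the buses.

## Discussion and Conclusions

The list of networks in [1] on which (2) works for all frequencies is now replaced by a necessary and sufficient criterion. If a network counts as exceptional when some $\omega$ defeats the test, then the exceptions are not thin: outside type (i) they comprise almost all weights. This is consistent with the Monte Carlo evidence in [1], where $\omega$ is random and not worst-case.

The criterion $\delta=0$ concerns all angles $\gamma$ together. We do not claim that it is necessary for (2) to be sufficient at one prescribed angle. The classification of graphs into three types does hold at each angle separately.

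---

# Supplementary Information

## 1. Introduction

Section 2 fixes the synchronization notions, Section 3 proves the analytical results, and Section 4 treats random networks.

### Preliminaries and Notation

*Vectors and graphs.* We write $e_i$ for the standard basis vectors, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1^\perp$ for the vectors with zero sum. The weighted degree is $d_i=\sum_ja_{ij}$, the set of neighbors of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$.

*Currents.* For an ordered pair $(v,w)$ of adjacent nodes, put

$$p=L^\dagger(e_v-e_w),\qquad f_{ij}=a_{ij}(p_i-p_j),\qquad I=\mathcal V\setminus\{v,w\}.$$

Additive constants in the potential $p$ play no role. The maximum principle gives $p_w\le p_k\le p_v$, so $f_{vk},f_{kw}\ge0$. For $k\in I$ let

$$\mathrm{out}_k=\sum_{j\in I}f_{kj}^+,\qquad \mathrm{in}_k=\sum_{j\in I}f_{jk}^+.$$

By Kirchhoff's current law, the excess $\varepsilon_k=\varepsilon_k^{vw}$ satisfies

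$$\varepsilon_k=\mathrm{out}_k-f_{vk}=\mathrm{in}_k-f_{kw}.\tag{5}$$

Reversing the pair does not change the excesses.

*Distance-hereditary graphs.* To *split* a node $x$ is to replace it by two nodes, both adjacent to all of $N(x)$, which may or may not be adjacent to each other. Bandelt and Mulder [9] proved that the following are equivalent for a connected graph with at least two nodes:

- it is distance-hereditary;
- it arises from a single edge by repeatedly attaching pendant nodes and splitting nodes;
- it has no induced hole, house, gem or domino.

A *hole* is a cycle of length at least five. The *house* is a 5-cycle with one chord. The *gem* is a 5-cycle with two chords at a common node. The *domino* is a 6-cycle with a chord between opposite nodes.

This class also governs the stability of spanning tree degree enumerators [10], where the two characterizations are used in the same two roles as below. The related rank-width-one structure appears in work on global synchronization [11].

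## 2. Mathematical Models and Synchronization Notions

Let $F_i(\theta)=\sum_ja_{ij}\sin(\theta_i-\theta_j)$. An *equilibrium* for $\omega\in\mathbf 1^\perp$ is a point $\theta$ of the torus $\mathbb T^n$ with $F(\theta)=\omega$. For $\gamma\in(0,\pi/2)$, let $\bar\Delta_G(\gamma)\subset\mathbb T^n$ be the set where adjacent phases have geodesic distance at most $\gamma$. Every equilibrium in this set is locally exponentially stable for (1), modulo rotation [1, SI, Lemmas 1 and 2]. We can therefore concentrate on existence.

**Definition 1.** The *threshold* $c(\gamma)$ is the largest $s\ge0$ such that every $\omega\in\mathbf 1^\perp$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}\le s$ has an equilibrium in $\bar\Delta_G(\gamma)$.

A largest $s$ exists because $F(\bar\Delta_G(\gamma))$ is compact. Taking $\omega=sLe_v$, for which $\omega_v=sd_v$, shows that $c(\gamma)\le\sin\gamma$.

**Definition 2.** A network is *valid* if $c(\gamma)=\sin\gamma$ for all $\gamma\in(0,\pi/2)$. It is *totally invalid* if $c(\gamma)<\sin\gamma$ for all such $\gamma$ and, in addition, a nonempty open set of $\omega\in\mathbf 1^\perp$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$ has no equilibrium in $\mathbb T^n$.

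For $\theta\in\bar\Delta_G(\gamma)$, the signed phase differences around a cycle sum to a multiple of $2\pi$. If all these sums vanish, then $\theta$ has a *lift*, that is, a representative in $\mathbb R^n$ with $\|\theta\|_{\mathcal E,\infty}\le\gamma$. This is always so when $\gamma<2\pi/n$. It is also always so when $G$ has no induced hole: the sums vanish on cycles of length at most four, and longer cycles can be cut along chords.

## 3. Mathematical Analysis of Synchronization

### 3.1 An Electrical Approach to Synchronization

Fix an adjacent pair $(v,w)$. For all $x,\theta\in\mathbb R^n$,

$$x_v-x_w=p^TLx=\sum_{\{i,j\}\in\mathcal E}f_{ij}(x_i-x_j),\tag{6}$$

$$(e_v-e_w)^TL^\dagger F(\theta)=p^TF(\theta)=\sum_{\{i,j\}\in\mathcal E}f_{ij}\sin(\theta_i-\theta_j).\tag{7}$$

Identity (7) is one row of the edge balance equation of [3]. We estimate it path by path. Call a path from $v$ to $w$ *downhill* if $p$ strictly decreases along it, and write $\ell$ for its number of edges.

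**Lemma 1 (Path decomposition).** *There is a probability distribution on downhill paths under which each ordered pair $(i,j)$ is traversed with probability $f_{ij}^+$, and*

$$\mathbb E\,(\ell-3)^+=\sum_{k\in I}\varepsilon_k^+ .$$

**Proof.** The flow $f^+$ is acyclic and has value one. By the classical flow decomposition theorem, the distributions with the stated traversal probabilities form a nonempty compact set. Choose one that minimizes $\mathbb E(\ell-3)^+$.

For $k\in I$, let $\alpha_k$ be the probability that the path visits $k$ with both its predecessor and its successor in $I$. Let $\beta_k$ be the probability of the path $(v,k,w)$. Paths that enter $k$ from $v$ and continue into $I$ contribute equally to $\mathrm{out}_k$ and $f_{vk}$. Hence (5) gives $\varepsilon_k=\alpha_k-\beta_k$.

Suppose that $\alpha_k,\beta_k>0$. Then some path of positive probability has $\ell_1\ge2$ edges before $k$ and $\ell_2\ge2$ edges after it. Take equal small masses from this path and from $(v,k,w)$, and exchange their parts after $k$. The two new paths are downhill and have lengths $\ell_1+1$ and $\ell_2+1$. The traversal probabilities are unchanged, while the cost per unit mass falls from $\ell_1+\ell_2-3$ to $\ell_1+\ell_2-4$. This contradicts minimality.

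Therefore $\alpha_k=\varepsilon_k^+$. A path of length $\ell$ contributes to exactly $(\ell-3)^+$ of the numbers $\alpha_k$, which proves the formula. ∎

Put $\kappa(\gamma)=2\sin(\gamma/2)-\sin\gamma$. This function is increasing on $[0,\pi/2]$, and $\kappa(\gamma)=\gamma^3/8+O(\gamma^5)$. For $\ell\le3$, the next inequality is the elementary fact underlying the results on complete graphs and short cycles in [1, 2].

**Lemma 2 (Sine sums along a path).** *Let $\gamma\in(0,\pi/2)$, and let $y_1,\dots,y_\ell\in[-\gamma,\gamma]$ have sum $\gamma$. Then*

$$\sum_i\sin y_i\ge\sin\gamma-(\ell-3)^+\kappa(\gamma).$$

**Proof.** For $\ell\le3$, pad with zeros and use

$$\sin y_1+\sin y_2+\sin y_3-\sin\gamma=4\prod_{i=1}^3\sin\frac{\gamma-y_i}{2}\ge0 .$$

For $\ell\ge4$ we use induction. If all $y_i\ge0$, concavity gives $\sin y_i\ge(y_i/\gamma)\sin\gamma$, and we are done. Otherwise choose terms $a>0>b$ and replace them by $a+b\in[-\gamma,\gamma]$. It suffices to show that

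$$\sin a+\sin b\ge\sin(a+b)-\kappa(\gamma).$$

If $a+b\le0$, this follows from $\sin|b|\le\sin a+\sin|a+b|$. If $a+b>0$, concavity gives

$$\sin(a+b)+\sin|b|\le2\sin(a/2)=\sin a+\kappa(a)\le\sin a+\kappa(\gamma).\qquad∎$$

A *leak* consists of an adjacent pair $(v,w)$ and an edge $\{i,j\}$ with $i,j\notin N[v]$ and $f_{ij}\ne0$. The third statement below uses the device of saturating all edges at one node, which appears for cycles in [1, SI, Example 1].

**Lemma 3 (Leaks).** *The following statements hold.*

1. *A network with $\delta=0$ has no leak.*
2. *The graph of a network without a leak is distance-hereditary.*
3. *A network with a leak is totally invalid.*

**Proof.** *Statement 1.* By Lemma 1, every edge carrying current lies on a path from $v$ to $w$ of length at most three. Each edge of such a path has an endpoint in $N[v]$.

*Statement 2.* Fix $v$, put $U=\mathcal V\setminus N[v]$, and let $C$ be a component of the subgraph induced on $U$. For $k\in N(v)$, let $h$ solve the Dirichlet problem $h=e_k$ on $N[v]$ and $Lh=0$ on $U$. The vector $Lh$ has zero sum and is supported on $N[v]$. Up to a constant, $h$ is therefore a linear combination of the potentials of the pairs $(v,w)$ with $w\in N(v)$.

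Since there is no leak, $h$ takes a constant value $h_C$ on $C$. For $i\in C$, the equation $(Lh)_i=0$ reads

$$a_{ik}=h_C\sum_{l\in N(v)}a_{il}.$$

So a node of $C$ with a neighbor in $N(v)$ is adjacent to $k$ exactly when $h_C>0$. As $k$ was arbitrary, all such nodes of $C$ have the same neighbors in $N(v)$.

Now suppose that $G$ has an induced hole, house, gem or domino $H$. Choose $v$ of degree two in $H$, taking the one on the triangle if $H$ is the house. In each case, the nodes of $H$ outside $N[v]$ induce a connected graph, and two of them have different nonempty sets of neighbors in $N(v)\cap H$. This contradicts the previous paragraph.

*Statement 3.* Fix $\gamma\in(0,\pi/2]$ and $s=\sin\gamma$. Let $\Theta=\bar\Delta_G(\gamma)$ if $\gamma<\pi/2$, and $\Theta=\mathbb T^n$ if $\gamma=\pi/2$. Take a leak $(v,w),\{i,j\}$, and put $U=\mathcal V\setminus N[v]$.

For $z\in(0,s)^U$, let $u$ equal $s$ at $v$, zero on $N(v)$, and $z$ on $U$. Then $\omega=Lu$ satisfies $\|L^\dagger\omega\|_{\mathcal E,\infty}=s$ and $\omega_v=sd_v$.

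Suppose that $F(\theta)=\omega$ for some $\theta\in\Theta$. For $k\in N(v)$ we have $\sin(\theta_v-\theta_k)\le s$, so the equation at $v$ forces $\theta_v-\theta_k=\gamma$ modulo $2\pi$. After a rotation, $\theta$ is thus of the form $\theta(y)$, which equals $\gamma$ at $v$, zero on $N(v)$, and some $y\in\mathbb R^U$ on $U$. Define

$$\phi(y)=p^TF(\theta(y))-s,\qquad \Phi_k(y)=(e_k-e_w)^TL^\dagger F(\theta(y))\quad(k\in U).$$

These functions do not depend on $z$. The equation $F(\theta(y))=Lu$ implies $\phi(y)=0$, by (6), and $\Phi(y)=z$.

The function $\phi$ is real analytic, and (7) gives

$$\frac{\partial^2\phi}{\partial y_i\,\partial y_j}=f_{ij}\sin(y_i-y_j)\not\equiv0 .$$

Its zero set $Z$ therefore has measure zero. Since $\Phi:\mathbb R^U\to\mathbb R^U$ is smooth, $\Phi(Z)$ has measure zero too. Choosing $z\notin\Phi(Z)$ gives $\omega\notin F(\Theta)$.

Finally, $F(\Theta)$ is compact. Its complement in $\mathbf 1^\perp$ is open and contains $t\omega$ for all $t<1$ close to one. It therefore meets $\{\omega':\|L^\dagger\omega'\|_{\mathcal E,\infty}<s\}$ in a nonempty open set. ∎

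**Theorem 1 (Exact validity criterion).** *For every connected network with positive weights, the following statements hold.*

1. ***Corrected condition:*** *$c(\gamma)\ge\sin\gamma-\delta\kappa(\gamma)$ for every $\gamma\in(0,\pi/2)$.*
2. ***Necessity of a correction:*** *for every adjacent pair $(v,w)$ and every $k\in I$,*
$$c(\gamma)\le\sin\gamma-\varepsilon_k^{vw}\kappa(\gamma)+O(\gamma^5)\qquad(\gamma\to0),$$
*with an implied constant depending on the network.*
3. ***Characterization:*** *the network is valid if and only if $\delta=0$. In that case the equilibrium guaranteed by (2) is unique in $\bar\Delta_G(\gamma)$ up to rotation.*

**Proof.** *Statement 1.* Put $\sigma=\sin\gamma-\delta\kappa(\gamma)$; we may assume that $\sigma>0$. Consider the compact convex set

$$K=\{\theta\in\mathbf 1^\perp:\|\theta\|_{\mathcal E,\infty}\le\gamma\}.$$

If $\theta$ is on the boundary of $K$ in $\mathbf 1^\perp$, then $\theta_v-\theta_w=\gamma$ for some adjacent pair. Along any path from $v$ to $w$, the phase differences lie in $[-\gamma,\gamma]$ and sum to $\gamma$. By (7) and Lemmas 1 and 2,

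$$\|L^\dagger F(\theta)\|_{\mathcal E,\infty}\ \ge\ \mathbb E\sum_{(i,j)\text{ on the path}}\sin(\theta_i-\theta_j)\ \ge\ \sigma.\tag{8}$$

Let $\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sigma$, and let $t$ be the largest number in $[0,1]$ with $t\omega\in F(K)$. It exists because $F(K)$ is compact and contains zero. Write $t\omega=F(\theta)$ with $\theta\in K$.

If $t<1$, then (8) shows that $\theta$ is interior to $K$. The Jacobian of $F$ at $\theta$ is the Laplacian with positive weights $a_{ij}\cos(\theta_i-\theta_j)$, so it is invertible on $\mathbf 1^\perp$. The inverse function theorem then allows us to increase $t$, a contradiction. Hence $t=1$.

*Statement 2.* We generalize the five-cycle counterexample of [1]. Put

$$S=\{v\}\cup\{j\in I:p_j<p_k\},\qquad u=\mathbf 1_S+\tfrac12e_k .$$

Then $\|u\|_{\mathcal E,\infty}=u_v-u_w=1$. By (5) and Kirchhoff's law,

$$\sum_{j\in S}f_{kj}=\varepsilon_k,\qquad\sum_{j\notin S}f_{kj}=-\varepsilon_k.$$

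The function $y^3-y$ vanishes at $0,\pm1$ and equals $\pm3/8$ at $y=\mp1/2$. Only the edges at $k$ have half-integer differences, so (6) yields

$$\sum_{\{i,j\}\in\mathcal E}f_{ij}(u_i-u_j)^3=1+\tfrac34\varepsilon_k.\tag{9}$$

Let $\gamma<\min\{\pi/2,2\pi/n\}$ and $s=c(\gamma)$. Statement 1 and $s\le\sin\gamma$ give $s=\gamma+O(\gamma^3)$. The vector $\omega=sLu$ has an equilibrium in $\bar\Delta_G(\gamma)$; let $\theta$ be a lift of it. Then

$$L\theta=F(\theta)+O(\gamma^3)=\gamma Lu+O(\gamma^3),$$

so $\theta_i-\theta_j=\gamma(u_i-u_j)+O(\gamma^3)$. Using (6), (7) and (9),

$$
\begin{aligned}
\gamma-s\ \ge\ \theta_v-\theta_w-s
&=\sum_{\{i,j\}\in\mathcal E}f_{ij}\big(\theta_i-\theta_j-\sin(\theta_i-\theta_j)\big)\\
&=\frac{\gamma^3}{6}+\frac{\varepsilon_k\gamma^3}{8}+O(\gamma^5).
\end{aligned}
$$

This is the claimed bound.

*Statement 3.* If $\delta=0$, the network is valid by statement 1. If $\delta>0$, some excess is positive, and statement 2 gives $c(\gamma)<\sin\gamma$ for all small $\gamma$.

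For uniqueness we use the standard monotonicity argument within a winding cell, as in [7]. If $\delta=0$, then $G$ has no induced hole by Lemma 3. Any two equilibria in $\bar\Delta_G(\gamma)$ for the same $\omega$ thus have lifts $\theta,\theta'$. Writing $\theta_{ij}=\theta_i-\theta_j$,

$$0=(\theta-\theta')^T\big(F(\theta)-F(\theta')\big)=\sum_{\{i,j\}\in\mathcal E}a_{ij}(\theta_{ij}-\theta'_{ij})(\sin\theta_{ij}-\sin\theta'_{ij}).$$

The sine is strictly increasing on $[-\gamma,\gamma]$, so all edge differences agree. ∎

**Example 1 (The correction is attained).** On a weighted five-cycle, each edge has exactly one node of positive excess, namely the opposite node. Statements 1 and 2 then give

$$c(\gamma)=\sin\gamma-\delta\kappa(\gamma)+O(\gamma^5),\qquad \delta=\frac{\max_e a_e^{-1}}{\sum_e a_e^{-1}}.$$

So the correction in (4) cannot be multiplied by any universal constant smaller than one.

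### 3.2 Synchronization Assessment for Specific Networks

The current across an edge stays inside the block containing that edge, because the potential of the block extends by constants to the rest of the graph. Hence

$$\delta(G)=\max\{\delta(H):H\text{ is a block of }G\}.\tag{10}$$

Lemma 1 gives $\delta=0$ when $n\le4$. Together with (10) and Theorem 3 below, this recovers the cases of [1] that allow arbitrary frequencies.

**Theorem 2 (Classification of topologies).** *Fix a connected graph, and let its weights range over $\mathbb R_{>0}^{\mathcal E}$. The following statements hold.*

- **(T1)** *If the graph is not distance-hereditary, every choice of weights is totally invalid.*
- **(T2)** *If the graph is distance-hereditary, some choice of weights is valid.*
- **(T3)** *If some block is not complete multipartite, all weights outside the zero set of a nonzero polynomial are totally invalid.*
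- **(T4)** *If all blocks are complete multipartite, all weights in a neighborhood of the unit weights are valid.*

**Proof.** *Statement (T1).* This follows from statements 2 and 3 of Lemma 3.

*Statement (T2).* For an adjacent pair $(v,w)$, let $\bar p_i=d_i^{-1}\sum_ja_{ij}p_j$. Thus

$$\bar p_v=p_v-1/d_v,\qquad \bar p_w=p_w+1/d_w,\qquad \bar p_k=p_k\quad(k\in I).$$

Following the construction of [9], we build weights such that $\delta=0$ and, for every adjacent pair,

$$\bar p_v<\bar p_k\quad\text{for all }k\in N(v),\qquad \bar p_k<\bar p_w\quad\text{for all }k\in N(w).\tag{11}$$

Both properties are unchanged by reversing a pair, and both hold for a single edge. Assume that they hold for the current network. Primes refer to the enlarged network. There are finitely many pairs, so one sufficiently small parameter $t$ will serve for all of them.

*Attaching a pendant node.* Join a new node $z$ to $x$ with small weight $t>0$.

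For an old pair, the potential extends by $p'_z=p_x$. The old excesses are unchanged, and $z$ has excess zero. The old inequalities in (11) persist for small $t$. A new inequality occurs only if $x=v$ or $x=w$, and it reads $\bar p'_v<p_v$ or $p_w<\bar p'_w$, which is true.

For the pair $(z,x)$, we have $p'=e_z/t$, so all excesses vanish. The vector $\bar p'$ is positive at $x$ and zero elsewhere, which gives (11).

*Splitting a node.* Replace $x$ by $x_1,x_2$, with

$$a'_{x_1k}=a'_{x_2k}=a_{xk}/2,\qquad a'_{x_1x_2}=t.$$

Here $t=0$ if the new nodes are not to be adjacent, and $t>0$ is small otherwise. Put $d=d_x$ and $\eta=1/(d+4t)$. Each new node has degree $(d+2t)/2$, the other degrees are unchanged, and

$$L'\,\eta(e_{x_1}-e_{x_2})=\tfrac12(e_{x_1}-e_{x_2}).$$

For an old potential $p$, let $\tilde p$ take the value $p_x$ at both new nodes and agree with $p$ elsewhere. Then $L'\tilde p$ equals $(Lp)_x/2$ at each new node and agrees with $Lp$ elsewhere. Up to symmetry there are three kinds of pairs.

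(a) *A pair avoiding $x_1,x_2$.* Here $p'=\tilde p$. Each new node has half the old excess of $x$, the other excesses are unchanged, and (11) is inherited.

(b) *A pair $(x_1,w)$ with $w\in N(x)$.* Let $p$ be the old potential of $(x,w)$. Then $p'=\tilde p+\eta(e_{x_1}-e_{x_2})$, so

$$\bar p'_{x_1}=p_x+\eta-\frac2{d+2t},\qquad \bar p'_{x_2}=p'_{x_2}=p_x-\eta,$$

and $\bar p'=\bar p$ elsewhere. At $t=0$ both displayed values equal $\bar p_x$. For small $t$, all inequalities in (11) are therefore inherited, except the one between $x_1$ and $x_2$. That one is needed only for $t>0$, and then

$$\bar p'_{x_2}-\bar p'_{x_1}=\frac2{d+2t}-\frac2{d+4t}>0 .$$

The old inequalities (11) also give $p'_{x_2}<p_k$ for every $k\in N(x)\setminus\{w\}$ when $t$ is small. Hence $\mathrm{out}'_{x_2}=0$ and $\varepsilon'_{x_2}\le0$. For each such $k$,

$$\mathrm{out}'_k=\mathrm{out}_k+f'_{kx_2},\qquad f'_{x_1k}=f_{xk}+f'_{kx_2},$$

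so its excess is unchanged by (5). At the other old nodes of $I$, no current changes.

(c) *The pair $(x_1,x_2)$, when $t>0$.* Here $p'=2\eta(e_{x_1}-e_{x_2})$. No current flows between other nodes, so no excess is positive. Moreover,

$$\bar p'_{x_1}=-\bar p'_{x_2}=\frac2{d+4t}-\frac2{d+2t}<0,$$

and $\bar p'$ vanishes elsewhere. This gives (11) and completes the induction.

*Statement (T3).* A block that is not complete multipartite contains an edge $\{i,j\}$ and a node $v$ with $i,j\notin N[v]$. Let $w$ be a neighbor of $v$ in this block. The block is 2-connected, so some cycle contains both $\{v,w\}$ and $\{i,j\}$.

By Cramer's rule and the matrix-tree theorem, $p_i-p_j$ is a quotient of polynomials in the weights. The denominator is positive for all nonnegative weights whose support is a connected spanning subgraph. Choose such a support whose only cycle is the one above. Every edge of that cycle then carries current, so $p_i\ne p_j$.

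The numerator is therefore a nonzero polynomial. All positive weights outside its zero set have a leak, and Lemma 3 applies.

*Statement (T4).* By (10), it suffices to treat one complete multipartite graph. Give it unit weights, and let $X\ni v$ and $Y\ni w$ be the parts containing an adjacent pair. From $L(ne_v-\mathbf 1_X)=d_v(ne_v-\mathbf 1_{\mathcal V})$ we obtain

$$p=\frac{ne_v-\mathbf 1_X}{nd_v}-\frac{ne_w-\mathbf 1_Y}{nd_w}.$$

A node $k\in X\cap I$ has strictly lower potential than all its neighbors in $I$, so $\mathrm{out}_k=0$. A node $k\in Y\cap I$ has strictly higher potential than all its neighbors in $I$, so $\mathrm{in}_k=0$. In both cases $\varepsilon_k\le0$ by (5). Every other $k\in I$ has

$$\varepsilon_k=\frac{|X|-1}{nd_v}-\frac{n-1}{nd_v}=-\frac1n<0 .$$

All the strict inequalities persist under small changes of the edge weights. Hence $\delta=0$ near the unit weights. ∎

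Statements (T1) and (T4) together show that the three types in the main text are disjoint. All three occur. Complete bipartite graphs are of type (i). The graph $K_{3,3}$ minus an edge, obtained by splitting both inner nodes of a four-node path, is of type (ii). A rectangular grid with at least $2\times3$ nodes contains an induced domino and is of type (iii).

**Theorem 3 (Non-uniform complete graphs).** *The following statements hold.*

1. *A complete graph whose edge weights satisfy $\max a_{ij}\le2\min a_{ij}$ is valid.*
2. *For every $\rho>2$, some complete graph with weights in $\{1,\rho\}$ is not valid.*

**Proof.** Multiplying the weights or the potential by a positive constant does not change the signs of the excesses.

*Statement 1.* Scale the weights into $[1,2]$, and normalize $p_v=1$, $p_w=0$. Suppose that $\varepsilon_k>0$, and put $q=p_k$. Let $p_-$ and $p_+$ be the minimum and maximum of $p$ on $I$. By (5), both $\mathrm{out}_k$ and $\mathrm{in}_k$ are positive, so $q=p_-+\tau(p_+-p_-)$ with $p_-<p_+$ and $0<\tau<1$.

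Kirchhoff's law at nodes attaining $p_+$ and $p_-$ gives

$$\sum_{j\in I}(p_+-p_j)\le2(1-p_+)-p_+\le2-3q,$$

$$\sum_{j\in I}(p_j-p_-)\le2p_--(1-p_-)\le3q-1 .$$

For $y\in[p_-,p_+]$, convexity gives $(q-y)^+\le\tau(p_+-y)$ and $(y-q)^+\le(1-\tau)(y-p_-)$. Therefore

$$1-q\le f_{vk}<\mathrm{out}_k\le2\tau(2-3q),\qquad q\le f_{kw}<\mathrm{in}_k\le2(1-\tau)(3q-1).$$

The numbers $\alpha=2-3q$ and $\beta=3q-1$ are thus positive, and $\alpha+\beta=1$. Dividing by them and adding gives the contradiction

$$2>\frac{1-q}{\alpha}+\frac q\beta=\frac13\Big(2+\frac1\alpha+\frac1\beta\Big)\ge2.$$

Hence $\delta=0$.

*Statement 2.* Take nodes $v,w,k$ and two further sets $X,Y$ of $m$ nodes each. Give weight $\rho$ to the edges from $v$ to $X$, from $w$ to $Y$, and from $k$ to $X\cup Y$. Give weight one to all other pairs.

Normalize $p_v=1$, $p_w=-1$. By symmetry $p_k=0$, and $p$ equals some $y$ on $X$ and $-y$ on $Y$. Kirchhoff's law on $X$ gives $y=(\rho-1)/(2m+2\rho+1)$. As $m\to\infty$,

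$$\mathrm{out}_k=m\rho y\longrightarrow\frac{\rho(\rho-1)}2>1=f_{vk}.$$

So $\delta>0$ for large $m$, and Theorem 1 applies. ∎

## 4. Statistical Synchronization Assessment

In this section the network is random, while validity still refers to all frequency vectors. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 4 (Random networks).** *The following statements hold.*

1. *With high probability, an Erdős–Rényi graph with fixed edge probability in $(0,1)$ is connected and is totally invalid for every choice of weights.*
2. *Give the complete graph independent weights with a fixed law of compact support in $(0,\infty)$. Let $a_-$ be the smallest point of the support, and let $g=\mathbb E|\xi-\xi'|$ for independent $\xi,\xi'$ with this law. With high probability, the network is valid if $g<2a_-$ and is not valid if $g>2a_-$.*

For the uniform law on $[1,\rho]$ we have $g=(\rho-1)/3$, so the transition is at $\rho=7$.

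**Proof.** *Statement 1.* Connectivity with high probability is standard. Each of $\lfloor n/5\rfloor$ disjoint sets of five nodes induces a five-cycle independently, with a fixed positive probability. With high probability one of them does, and (T1) applies.

*Statement 2.* Let $\mu=\mathbb E\xi$ and $\psi(b)=\mathbb E|b-\xi+\xi'|$. For a pair $(v,w)$, put $b_j=a_{vj}-a_{wj}$ for $j\in I$. Given $b_k$, the pairs $(a_{kj},b_j)$ with $j\in I\setminus\{k\}$ are bounded, independent and identically distributed, with independent components. By Hoeffding's inequality and a union bound, with high probability the following hold for all distinct $v,w,k$:

$$
\begin{aligned}
d_v&=n\mu+O(n^{2/3}),\\
\sum_{j\in I}a_{kj}(b_k-b_j)&=n\mu\, b_k+O(n^{2/3}),\\
\sum_{j\in I}a_{kj}|b_k-b_j|&=n\mu\,\psi(b_k)+O(n^{2/3}).
\end{aligned}\tag{12}
$$

We work on this event. All error terms below are uniform in the nodes involved.

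Let $\Lambda$ be the Laplacian of a complete graph on $r$ nodes with weights at least $a_-$. Evaluating $\Lambda x$ at a maximum and at a minimum of $x$, and subtracting, gives

$$\max x-\min x\le\frac{2\|\Lambda x\|_\infty}{ra_-}.\tag{13}$$

Applied to $L$, this shows that $p$ varies by $O(1/n)$. The Laplacian $L_I$ of the subgraph induced on $I$ satisfies

$$(L_Ip)_k=f_{vk}-f_{kw}=O(1/n),$$

so by (13) the potential varies by $O(n^{-2})$ on $I$. Hence $1=\sum_jf_{vj}=d_v(p_v-p_k)+O(1/n)$ for every $k\in I$. This and the corresponding identity at $w$ yield

$$n\mu f_{vk}=a_{vk}+o(1),\qquad n\mu f_{kw}=a_{wk}+o(1).$$

With (12), it follows that $\|L_I((n\mu)^2p-b)\|_\infty=o(n)$. Another application of (13) gives

$$(n\mu)^2(p_k-p_j)=b_k-b_j+o(1)\qquad(j,k\in I).$$

Substituting into (3) and using the last line of (12), we obtain

$$2n\mu\,\varepsilon_k^{vw}=\psi(b_k)-a_{vk}-a_{wk}+o(1).\tag{14}$$

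The function $\psi$ is 1-Lipschitz with $\psi(0)=g$. The main term of (14) therefore lies between

$$g-2\max\{a_{vk},a_{wk}\}\qquad\text{and}\qquad g-2\min\{a_{vk},a_{wk}\}.$$

If $g<2a_-$, all excesses are negative for large $n$. If $g>2a_-$, fix $a\in(a_-,g/2)$ and one pair $(v,w)$. With high probability some $k$ has $a_{vk},a_{wk}\le a$, and its excess is then positive. Theorem 1 gives the claim in both cases. ∎
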